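# A Short Proof of the Convergence Bound for 1-Bit Compressive Sensing Based Federated Learning Over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract.** For federated learning (FL) over the air with 1-bit compressive sensing (CS), Fan, Wang, Huo and Tian bounded the average squared gradient norm by a term of order $1/T$ plus an error floor. This paper proves their inequality, with the same constants and fewer assumptions, using no sparse recovery theorem, no analysis of aggregation errors and no descent argument. The key observation is that the sparsification term of the error floor is already at least as large as the assumed bound on the squared gradient norm. This is immediate when two or more workers are scheduled, and an elementary averaging argument covers all schedules. The inequality therefore holds on every sample path and for every decoder, which also means that it does not certify any progress in training. The original statement further mentions convergence of the iterates to the minimizer. We show that this clause is unnecessary as a hypothesis and false as a conclusion.

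**Index Terms.** Federated learning, analog aggregation, 1-bit compressive sensing, restricted isometry property, error floor.

## I. Introduction

In federated learning (FL), workers keep their data and repeatedly send gradients to a parameter server (PS). The cost of these transmissions can be lowered by compressing the gradients and letting the wireless channel add them. In [2], analog aggregation was combined with sparsification and a linear projection. In [3], it was combined with 1-bit quantization. Fan, Wang, Huo and Tian [1] joined these operations in a scheme called one-bit CS analog aggregation (OBCSAA). Their main result, [1, Theorem 1], is a convergence bound whose error floor they then minimize by worker scheduling and power control.

The proof in [1] has three stages. Firstly, the errors due to sparsification, quantization and noise are estimated and passed through the recovery theorem of Candès [4]. Secondly, the bias due to unscheduled workers is estimated. Thirdly, both estimates are inserted into a descent inequality for inexact gradients, of the kind used in [5], and the result is telescoped. In the first two stages, the squared norm of a sum is bounded by the sum of the squared norms without an argument for the cross term. Later analyses of related schemes, such as [6], [7], also combine an error estimate with a descent inequality. We know of no other proof of [1, Theorem 1].

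In this paper, we show that none of the three stages is needed. Our contributions are the following.

- We prove that the restricted isometry property (RIP) forces the factor $(1+\delta)\frac{D-\kappa}{D}$ in the error floor to be at least one.
- We deduce the inequality of [1, Theorem 1] from this fact and the triangle inequality. Only one of the four assumptions on the loss is used, and no external theorem is invoked.
- We clarify what the result says about training. The error floor never falls below the assumed gradient bound, and the iterates need not converge to the minimizer.

Some ingredients have close precedents. Lower bounds on RIP constants are well known, and stronger ones are available for sufficiently wide matrices; see [8, Theorem 6.8] and [9]. We give a direct proof of the exact form needed here. It borrows from [4, Lemma 2.1] the comparison between the sum and the difference of two disjointly supported vectors. Our counterexample adapts the rescaling argument of Safaryan and Richtárik [10] for distributed sign descent; see also [11]. For a different sign-based method, a bound that holds without implying convergence is discussed in [12].

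Section II recalls the model, and Section III states the results. Section IV interprets the error floor, and Section V concludes. The proof of the main theorem consists of Appendices A and B.

## II. System Model

We use the setting and notation of [1], with one PS and $U$ workers. Norms are Euclidean unless marked otherwise.

### A. FL Model

Worker $i$ holds $K_i$ samples, and $K=\sum_{i=1}^U K_i$. Its local loss $F_i$ is the mean of the sample losses $f(\cdot\,;\mathbf x_{i,k},\mathbf y_{i,k})$ over $k=1,\dots,K_i$. The global loss and its minimizer are

$$
F(\mathbf w)=\sum_{i=1}^U\frac{K_i}{K}F_i(\mathbf w),\qquad \mathbf w^*\in\arg\min_{\mathbf w\in\mathbb R^D}F(\mathbf w). \tag{1}
$$

In round $t\ge1$, the local gradient of worker $i$ is $\mathbf g_{i,t}=\nabla F_i(\mathbf w_{t-1})$.

### B. Analog Aggregation Transmission Model

*1) Sparsification:* The map $\mathrm{sparse}_\kappa$ keeps the $\kappa\ge1$ entries of largest magnitude, with ties broken by index, and sets the others to zero.

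*2) Dimension Reduction:* The workers share a matrix $\boldsymbol\Phi\in\mathbb R^{S\times D}$ with $\kappa U\le S<D$. As in [1], the realization of $\boldsymbol\Phi$ is taken to satisfy the RIP with a constant $0<\delta<1$:

$$
(1-\delta)\|\mathbf x\|^2\le\|\boldsymbol\Phi\mathbf x\|^2\le(1+\delta)\|\mathbf x\|^2\quad\text{for all $2\kappa$-sparse }\mathbf x. \tag{2}
$$

The constant $\delta$ of [1] is the one in [4, Theorem 1.2], whose order is twice the sparsity level of the vector being recovered. That level is at least $\kappa$, so (2) is implied by the condition used in [1]. Remark 2 shows that order $\kappa$ would also suffice.

*3) Quantization:* Worker $i$ forms $\mathcal C(\mathbf g_{i,t})=\mathrm{sign}(\boldsymbol\Phi\,\mathrm{sparse}_\kappa(\mathbf g_{i,t}))\in\{\pm1\}^S$.

*4) Analog Aggregation Transmission:* Let $\beta_{i,t}\in\{0,1\}$ indicate whether worker $i$ is scheduled, and let $b_t>0$ be the power scaling factor. After channel inversion and normalization, the PS holds

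$$
\hat{\mathbf y}_t=\frac{\sum_{i=1}^U K_i\beta_{i,t}b_t\,\mathcal C(\mathbf g_{i,t})+\mathbf z_t}{\sum_{i=1}^U K_i\beta_{i,t}b_t},\qquad \mathbf z_t\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I). \tag{3}
$$

This expression presupposes that the number of scheduled workers, $m_t=\sum_{i=1}^U\beta_{i,t}$, is at least one.

*5) Reconstruction:* A decoder maps $\hat{\mathbf y}_t$ to an estimate $\hat{\mathbf g}_t$. With learning rate $\alpha$, the new model is $\mathbf w_t=\mathbf w_{t-1}-\alpha\hat{\mathbf g}_t$.

## III. The Convergence Analysis

### A. Basic Assumptions

The following four assumptions are made in [1].

**Assumption 1 (Lipschitz gradient):** $\nabla F$ is $L$-Lipschitz, with $L>0$.

**Assumption 2 (bounded Hessian):** $F$ is twice continuously differentiable, and $\nabla^2F\preceq L\mathbf I$.

**Assumption 3 (bounded sample gradients):** Every sample loss satisfies $\|\nabla f(\mathbf w_t)\|^2\le\rho_1+\rho_2\|\nabla F(\mathbf w_t)\|^2$, with $\rho_1\ge0$ and $0\le\rho_2<1$.

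**Assumption 4 (bounded local gradients):** $\|\mathbf g_{i,t}\|\le G$ for all $i$ and $t$.

Our proof uses Assumption 4. From the other three it takes only the ranges of the constants $L$, $\rho_1$ and $\rho_2$.

### B. Convergence Analysis

The contribution of round $t$ to the error floor in [1] is

$$
\begin{aligned}
B_t={}&\frac{\sum_{i=1}^U K_i\rho_1(1-\beta_{i,t})}{2LK}
+\frac{C^2}{2L}\left(1+(1+\delta)\frac{D-\kappa}{SD}G^2+\frac{\sigma^2}{\big(\sum_{i=1}^U K_i\beta_{i,t}b_t\big)^2}\right)\\
&+m_t(1+\delta)\frac{D-\kappa}{2LD}G^2,
\end{aligned} \tag{4}
$$

where $C=\frac{2\varpi}{1-\varrho}$, $\varpi=\frac{2\sqrt{1+\delta}}{\sqrt{1-\delta}}$ and $\varrho=\frac{\sqrt2\,\delta}{1-\delta}\neq1$. All three summands are nonnegative. We need only the last one, which the following lemma bounds from below.

**Lemma 1.** *If $S<D$ and $\boldsymbol\Phi\in\mathbb R^{S\times D}$ satisfies (2), then*

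$$
(1+\delta)\frac{D-\kappa}{D}\ge1. \tag{5}
$$

*Proof:* See Appendix A.

*Remark 1.* For Theorem 1 it is enough that $m_t$ times the left side of (5) is at least one. If $m_t\ge2$, this is clear without the RIP, since $2\kappa\le\kappa U<D$. Lemma 1 is thus needed only for rounds with a single scheduled worker.

We now state the main theorem. Inequality (7) is that of [1, Theorem 1].

**Theorem 1.** *In the model of Section II, let Assumption 4 hold. Take any power scaling factors $b_t$, any schedule $\beta_{i,t}$, any decoder and any learning rate, in particular $\alpha=1/L$. Then, on every sample path,*

$$
\|\nabla F(\mathbf w_{t-1})\|^2\le G^2\le 2LB_t\qquad\text{for all }t\ge1. \tag{6}
$$

*Consequently, for every $T\ge1$,*

$$
\frac1T\sum_{t=1}^T\|\nabla F(\mathbf w_{t-1})\|^2\le\frac{2L}{T(1-\rho_2)}\mathbb E[F(\mathbf w_0)-F(\mathbf w^*)]+\frac{2L}{T(1-\rho_2)}\sum_{t=1}^TB_t. \tag{7}
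$$

*Proof:* See Appendix B.

Since (7) holds on every sample path, it also holds in expectation.

*Remark 2.* The order of the RIP is left implicit in [1], but the result does not depend on this point. Suppose that (2) is known only for $\kappa$-sparse vectors. In [1], one has $S\ll D$, of which we use only $2S\le D$, and $C$ is derived for $\delta<\sqrt2-1$, which gives $C\ge4$. Apply Lemma 1 to the first $S+1$ columns of $\boldsymbol\Phi$, with $\lfloor\kappa/2\rfloor\ge(\kappa-1)/2$ in place of $\kappa$. This gives $1+\delta\ge\frac{2S+2}{2S+3-\kappa}$, an inequality that is trivial for $\kappa=1$. Since $\frac{D-\kappa}{D}\ge\frac{2S-\kappa}{2S}$ and $\kappa\le S$, the coefficient of $G^2$ in $2LB_t$ is

$$
\Big(m_t+\frac{C^2}{S}\Big)(1+\delta)\frac{D-\kappa}{D}\ \ge\ \frac{S+16}{S}\cdot\frac{2S-\kappa}{2S-\kappa+3}\ \ge\ \frac{S+16}{S+3}\ >\ 1.
$$

Hence (6) and (7) remain valid.

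## IV. Interpretation of the Error Floor

Nothing in this section is used in the proof of Theorem 1.

### A. Size of the Error Floor

Lemma 1 gives $2LB_t\ge m_tG^2$. The right side of (7) is therefore at least $G^2$ times the average number of scheduled workers. No scheduling or power policy can make (7) more informative than Assumption 4. This concerns the bound only, and does not contradict the good empirical performance reported in [1].

A pointwise estimate like (6) is in fact implicit in (7). The decoder analyzed in [1, Appendix A] minimizes $\|\mathbf g\|_1$ subject to $\|\hat{\mathbf y}_t-\boldsymbol\Phi\mathbf g\|^2\le\varepsilon_t$, with a tolerance $\varepsilon_t\ge S$. When $\sigma=0$, (3) gives $\hat{\mathbf y}_t\in[-1,1]^S$. Then $\mathbf g=\mathbf 0$ is feasible, the decoder returns it, and the model stays at $\mathbf w_0$. For a constant schedule, letting $T\to\infty$ in (7) yields $(1-\rho_2)\|\nabla F(\mathbf w_0)\|^2\le2LB_1$ at an arbitrary starting point.

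### B. Convergence of the Iterates

The statement of [1, Theorem 1] ends with a clause saying that $\mathbf w_t$ converges to $\mathbf w^*$. The proof there stops at (7) and does not address this clause. If it is meant as a hypothesis, Theorem 1 shows that it can be dropped. If it is meant as a conclusion, it is false for every decoder.

**Proposition 1.** *Let $U=2$, $K_1=K_2=1$, $L=G=2$, $\rho_1=4$, $\rho_2=0$ and $\alpha=1/L$. Fix $\boldsymbol\Phi$, $\kappa$, $\sigma$, $\mathbf w_0$, the sequences $b_t$ and $\beta_{i,t}$, and the decoder. There are strictly convex losses that satisfy Assumptions 1–4 with these constants, such that $F$ has a unique minimizer $\mathbf w^*$ and $\Pr(\mathbf w_t\to\mathbf w^*)=0$.*

*Proof:* See Appendix C.

## V. Conclusion

We have derived the convergence bound of [1] from the triangle inequality and an elementary lower bound on the RIP constant. The proof keeps all constants and applies to every decoder, learning rate and sample path. It also shows that the bound is a consequence of the bounded gradient assumption and does not reflect the training dynamics. By Proposition 1, a guarantee of convergence to the minimizer would require further assumptions on the local losses or a change to the scheme.

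## Appendix A: Proof of Lemma 1

Since $S<D$, there is a vector $\mathbf v\ne\mathbf 0$ with $\boldsymbol\Phi\mathbf v=\mathbf 0$. By (2), $\mathbf v$ is not $2\kappa$-sparse, so $2\kappa<D$.

Draw uniformly an ordered pair $(I,J)$ of disjoint $\kappa$-element subsets of $\{1,\dots,D\}$. Write $\mathbf v_I$ for the vector that agrees with $\mathbf v$ on $I$ and vanishes elsewhere. By symmetry, $\mathbb E\|\boldsymbol\Phi\mathbf v_I\|^2$ and $\mathbb E\|\boldsymbol\Phi\mathbf v_J\|^2$ have a common value $\mu$. We have $\mu>0$ by (2), because $\mathbf v_I\neq\mathbf 0$ with positive probability.

Given $I$, each index outside $I$ lies in $J$ with probability $\theta=\kappa/(D-\kappa)$. Hence

$$
\mathbb E[\boldsymbol\Phi\mathbf v_J\mid I]=\theta\,\boldsymbol\Phi(\mathbf v-\mathbf v_I)=-\theta\,\boldsymbol\Phi\mathbf v_I,
\qquad\text{and so}\qquad
\mathbb E\|\boldsymbol\Phi(\mathbf v_I\pm\mathbf v_J)\|^2=2\mu(1\mp\theta).
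$$

The two vectors $\mathbf v_I\pm\mathbf v_J$ are $2\kappa$-sparse and have the same norm, so (2) gives

$$
(1-\delta)\|\boldsymbol\Phi(\mathbf v_I-\mathbf v_J)\|^2\le(1+\delta)\|\boldsymbol\Phi(\mathbf v_I+\mathbf v_J)\|^2.
$$

Taking expectations yields $(1-\delta)(1+\theta)\le(1+\delta)(1-\theta)$, that is, $\delta\ge\theta$. Therefore $1+\delta\ge D/(D-\kappa)$. ∎

## Appendix B: Proof of Theorem 1

By (1), $\nabla F(\mathbf w_{t-1})$ is a convex combination of the vectors $\mathbf g_{i,t}$, each of norm at most $G$. The triangle inequality, Lemma 1 with $m_t\ge1$, and (4) give, in this order,

$$
\|\nabla F(\mathbf w_{t-1})\|^2\ \le\ G^2\ \le\ m_t(1+\delta)\frac{D-\kappa}{D}G^2\ \le\ 2LB_t.
$$

This is (6). Averaging over $t=1,\dots,T$ gives (7), since $0<1-\rho_2\le1$ and $F(\mathbf w_0)\ge F(\mathbf w^*)$. ∎

## Appendix C: Proof of Proposition 1

Following the idea of [10], we rescale one local loss. Let $\psi(\mathbf w)=\sqrt{1+\|\mathbf w\|^2}$. Its gradient $\mathbf w/\psi$ has norm less than one. Its Hessian $\mathbf I/\psi-\mathbf w\mathbf w^T/\psi^3$ has eigenvalues in $(0,1]$. Fix $\mathbf u\ne\mathbf 0$, and for $a\in[1,2]$ put

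$$
F_1(\mathbf w)=a\,\psi(\mathbf w),\qquad F_2(\mathbf w)=\psi(\mathbf w-\mathbf u).
$$

Assumptions 1–4 then hold on all of $\mathbb R^D$ with the stated constants. The loss $F=(F_1+F_2)/2$ is strictly convex and coercive. It thus has a unique minimizer $\mathbf w_a^*$, which solves

$$
a\nabla\psi(\mathbf w)+\nabla\psi(\mathbf w-\mathbf u)=\mathbf 0.
$$

If one point solved this equation for two values of $a$, both gradients would vanish there, forcing $\mathbf w=\mathbf 0$ and $\mathbf w=\mathbf u$. Hence the points $\mathbf w_a^*$ are pairwise distinct.

Now run the scheme for all $a$ with the same noise and the same decoder randomness, if any. Since $\mathcal C(a\mathbf g)=\mathcal C(\mathbf g)$ for $a>0$, induction on $t$ shows that $\hat{\mathbf y}_t$ and $\mathbf w_t$ do not depend on $a$. The events $\{\mathbf w_t\to\mathbf w_a^*\}$, $a\in[1,2]$, are therefore pairwise disjoint, and at most countably many of them have positive probability. Any other value of $a$ proves the proposition. ∎

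## References

[1] X. Fan, Y. Wang, Y. Huo, and Z. Tian, "1-bit compressive sensing for efficient federated learning over the air," arXiv:2103.16055, 2021.

[2] M. M. Amiri and D. Gündüz, "Federated learning over wireless fading channels," *IEEE Trans. Wireless Commun.*, vol. 19, no. 5, pp. 3546–3557, 2020.

[3] G. Zhu, Y. Du, D. Gündüz, and K. Huang, "One-bit over-the-air aggregation for communication-efficient federated edge learning: Design and convergence analysis," *IEEE Trans. Wireless Commun.*, vol. 20, no. 3, pp. 2120–2135, 2021.

[4] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *C. R. Math.*, vol. 346, no. 9–10, pp. 589–592, 2008.

[5] M. P. Friedlander and M. Schmidt, "Hybrid deterministic-stochastic methods for data fitting," *SIAM J. Sci. Comput.*, vol. 34, no. 3, pp. A1380–A1405, 2012.

[6] H. Wen, H. Xing, and O. Simeone, "Convergence analysis of over-the-air FL with compression and power control via clipping," arXiv:2305.11135, 2023.

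[7] P. Huang, S. Gao, J. Yan, and G. B. Giannakis, "Sensing-native over-the-air federated learning," arXiv:2606.17117, 2026.

[8] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[9] S. Sarvotham and R. G. Baraniuk, "Deterministic bounds for restricted isometry of compressed sensing matrices," arXiv:1103.3316, 2011.

[10] M. Safaryan and P. Richtárik, "Stochastic sign descent methods: New algorithms and better theory," in *Proc. ICML*, 2021, arXiv:1905.12938.

[11] X. Chen, T. Chen, H. Sun, Z. S. Wu, and M. Hong, "Distributed training with heterogeneous data: Bridging median- and mean-based algorithms," arXiv:1906.01736, 2019.

[12] M. Smirnova and A. Kravatskiy, "Sign compression for Muon: SignMuon, MuonSign, and the limits of error feedback," arXiv:2607.29674, 2026.
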